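\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\KL}{\mathfrak{D}_{\mathrm{KL}}}
\newcommand{\prox}{\mathbf{prox}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Proximal optimal transport descent on finite data]{Proximal Optimal Transport Descent on Finite Data:\\ A Viscoplastic Fokker--Planck Limit}
\author{Claude}
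\date{Autonomous unpublished manuscript}

\begin{abstract}
Descent on the proximal optimal transport divergence is designed to follow the Fokker--Planck flow toward a target known only through samples. We find the equation it follows when its step length is comparable to the spacing of the data. For $N$ samples from a positive density on a closed $k$-dimensional submanifold of $\R^d$, and a proximal parameter of order $N^{-1/k}$, the iterates of the transport proximal operator converge, uniformly for all time, to the solution of a viscoplastic Fokker--Planck equation. Its constitutive law is given by the optimal cost of matching a Poisson process to a translate of itself. The velocity vanishes wherever the score error is below a positive threshold, which we identify through the time constant of Euclidean first-passage percolation. The possible outputs of the algorithm are exactly the densities whose log-likelihood ratio to the target obeys a Lipschitz bound in the Fermat distance. We also prove that the descent converges for every compactly supported target, including with smaller steps, and characterize its limits.
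\end{abstract}

\maketitle

\section{Introduction}

Many generative algorithms move a reference distribution toward a target by descending a divergence. For the Kullback--Leibler (KL) divergence this descent is the Fokker--Planck equation, and its velocity involves the score of the target. If the target is given by samples lying on an unknown manifold, neither the score nor the KL divergence is available. Baptista, Birmpa, Katsoulakis, Rey-Bellet and Zhang \cite{BBKRZ} proposed to descend instead the \emph{proximal optimal transport (OT) divergence}
\begin{equation}\label{eq:D}
\mathfrak D_\varepsilon(P\|Q)=\min_R\left\{W_2^2(P,R)+\varepsilon\,\KL(R\|Q)\right\},
\end{equation}
which is finite and has a variational derivative even when $Q$ is an empirical measure. They derive the resulting flow formally. The hope is that, for small $\varepsilon$, it reproduces the Fokker--Planck flow of the distribution behind the data.

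With finite data, making $\varepsilon$ small has a price. One step moves mass over a distance of order $\varepsilon$, while $N$ samples from a density $q$ on a $k$-dimensional manifold are about $N^{-1/k}$ apart. In this paper we determine the dynamics when these lengths are comparable, that is, when $\varepsilon N^{1/k}\to2\theta\in(0,\infty)$. In the limit, the likelihood ratio $\rho$ of the model to the true target solves
\begin{equation}\label{eq:PDE}
\partial_t\rho=\frac1q\,\mathrm{div}(q\rho\,\xi),\qquad \xi\in\partial_pH(x,\nabla\log\rho).
\end{equation}
The Fokker--Planck equation would correspond to $H=\frac12|p|^2$. The convex function $H$ that arises here vanishes on a whole ball. The model thus behaves like a viscoplastic material, which flows only where the force on it reaches a yield threshold.

\subsection{What changes at the scale of the data?}
Our results describe the trajectory of the algorithm and the point at which it ends.

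\begin{itemize}
\item {\bf A new flow, valid for all time:} Start from any absolutely continuous distribution on $\R^d$ with finite variance, such as a Gaussian. The first proximal step projects it onto the manifold. The later iterates converge to the solution of \eqref{eq:PDE} in $L^1$, uniformly on the whole time axis (Theorem~\ref{thm:main}).
\medskip
\item {\bf The constitutive law is a matching cost:} Up to a local rescaling, $H$ equals
\[
\bar H(p)=\tfrac12|p|^2-\tfrac12\,\mathsf W^2(\omega+p,\omega),
\]
where $\mathsf W^2$ is the optimal quadratic cost per point of matching a Poisson process $\omega$ with its own translate.
\medskip
\item {\bf An exact yield threshold:} $\bar H(p)=0$ if and only if $|p|\le\mu_k/2$, where $\mu_k$ is the time constant of Euclidean first-passage percolation with quadratic weights (Theorem~\ref{thm:H}). In the original variables, mass is pinned wherever the score error satisfies
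\begin{equation}\label{eq:threshold}
|\nabla\log\rho(x)|<\frac{\mu_k}{\varepsilon\,(Nq(x))^{1/k}}.
\end{equation}
\item {\bf A bias that further training cannot remove:} The descent always converges (Theorem~\ref{thm:global}). For every admissible step size, its possible outputs are asymptotically the densities satisfying the non-strict form of \eqref{eq:threshold} everywhere (Corollary~\ref{cor:output}).
\end{itemize}

\subsection{Related work}
The divergence \eqref{eq:D} extends the $(f,\Gamma)$-divergences of \cite{BDKPR}, whose particle algorithms were developed in \cite{Gu}. Caucheteux, Bonet and Korba \cite{CBK} observed that a gradient step of size $1/2$ on \eqref{eq:D} is a step of the Jordan--Kinderlehrer--Otto (JKO) scheme \cite{JKO}, and that several adversarial methods implement this same step. Our main theorem therefore also describes those methods when they are solved exactly on a fixed data set. The particle scheme of \cite{LMSS} uses the same regularization with the roles reversed: the model is discrete and the reference measure has a density.

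The closest earlier result is due to Hraivoronska and Santambrogio \cite{HS}. They restrict the JKO scheme with step $\tau$ to a regular grid of mesh $h$ and recover the usual diffusion equation when $h/\tau\to0$. For potential energies they also point out freezing and a spurious drift when $h\sim\tau$. To our knowledge, the limit of the diffusive scheme in this critical regime has not been identified before. Pinning of minimizing movements at a critical ratio of scales is known for lattice interfaces \cite{BGN} and for oscillating energies on the line \cite{ABZ}. Homogenization has also been studied for JKO schemes on a continuous state space \cite{DGW} and for dynamical transport on periodic graphs \cite{GKMP}.

Our proofs borrow from several areas. First-passage percolation on Poisson points was introduced by Howard and Newman \cite{HN}, and its convergence to the Fermat distance on manifolds is proved in \cite{HDH,FBMG}. Stationary transport of random measures is developed in \cite{LT,HuSt}. The use of a minimax theorem to construct correctors goes back at least to \cite{KRV}, and other convex energies on random point sets are homogenized in \cite{ACG,BC}. The $L^1$ contraction of proximal steps is due to Jacobs, Kim and Tong \cite{JKT}. The passage from resolvents to evolutions follows \cite{CL,BP,Ko}, and our treatment of the limit equation follows \cite{AL}.

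\subsection{Organization}
Section~\ref{sec:descent} defines the descent and describes its equilibria. Section~\ref{sec:H} introduces the effective Hamiltonian. Section~\ref{sec:limit} states the main theorem and explains its mechanism. All proofs are in Appendices~\ref{app:global}--\ref{app:main}.

\medskip
\paragraph*{\textbf{Notation}}
We always write $\tau=\varepsilon/2$. The set of probability measures on $\R^d$ with finite second moment is $\mathcal P_2(\R^d)$. For a density $\rho$ with respect to $Q$, we put $\Ent(\rho)=\int\rho\log\rho\,dQ$. The \emph{chain distance} on a set $\Sigma\subset\R^d$ is
\[
D_\Sigma(x,y)=\inf\Big\{\sum_{i=1}^m|x_i-x_{i-1}|^2:\ m\ge1,\ x_i\in\Sigma,\ x_0=x,\ x_m=y\Big\}.
\]
Gradients and divergences on a manifold are intrinsic, while $|x-y|$ is the ambient distance. Constants $C$ do not depend on $N$.

\section{Proximal descent and its equilibria}\label{sec:descent}

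In this section $Q$ is any probability measure with compact support $\Sigma$. Source measures belong to $\mathcal P_2(\R^d)$, and are assumed compactly supported if $\Sigma$ is infinite.

\subsection{Definition of the descent}
By \cite[Theorem 3.3]{BBKRZ}, the minimizer $R^*=\prox(P)$ in \eqref{eq:D} is unique and has the form $e^uQ$ with $u\in C(\Sigma)$. Moreover, every optimal plan from $P$ to $R^*$ is concentrated on the pairs $(x,y)$ for which
\begin{equation}\label{eq:opt}
u(y)+\frac{|x-y|^2}{2\tau}=\widehat u(x):=\min_{y'\in\Sigma}\Big\{u(y')+\frac{|x-y'|^2}{2\tau}\Big\}.
\end{equation}
Conversely, if $P$ and $e^uQ$ have a coupling satisfying \eqref{eq:opt}, then $e^uQ=\prox(P)$. Indeed, $\KL(R\|Q)\ge\int u\,dR$ shows that the objective in \eqref{eq:D} is at least $\varepsilon\int\widehat u\,dP$, and this coupling attains the bound.

Up to a constant, $\varepsilon\widehat u$ is the variational derivative of $\mathfrak D_\varepsilon(\cdot\|Q)$, and its gradient is $2(x-y)$. The Euler scheme of \cite[Section 6]{BBKRZ} with time step $\eta/2$, written for the law of the particles, is therefore the following.

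\begin{definition}[\bf Proximal descent]
Let $\eta\in(0,1]$. Given $P_n$, let $(X_n,Y_n)$ be an optimal coupling of $P_n$ and $\prox(P_n)$, and let $P_{n+1}$ be the law of $(1-\eta)X_n+\eta Y_n$. The \emph{full step} $\eta=1$ is $P_{n+1}=\prox(P_n)$.
\end{definition}

\subsection{Proximal descent converges for every target}
Define
\[
\mathcal E_\varepsilon(Q)=\Big\{e^uQ:\ \int e^u\,dQ=1,\quad |u(x)-u(y)|\le\frac{D_\Sigma(x,y)}{\varepsilon}\ \text{ for all }x,y\in\Sigma\Big\}.
\]

\begin{theorem}[\bf Global convergence and equilibria]\label{thm:global}
For every $\varepsilon>0$ and $\eta\in(0,1]$, the fixed points of proximal descent are the elements of $\mathcal E_\varepsilon(Q)$, and every trajectory converges in $W_2$ to one of them. In particular, all trajectories converge to $Q$ if and only if $D_\Sigma\equiv0$.
\end{theorem}

The proof is in Appendix~\ref{app:global}. On a connected manifold $D_\Sigma\equiv0$, so the descent reaches the true target. On a sample from that manifold $D_\Sigma$ is a metric, and there is a continuum of equilibria. The rest of the paper determines what remains of this difference as the sample grows.

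\section{Variational representations of the effective Hamiltonian}\label{sec:H}

At the scale of its spacing, a large sample looks like a Poisson process. A slowly varying density puts almost equal mass on neighboring points, both before and after a proximal step. This suggests describing a step locally by a doubly stochastic kernel.

\subsection{Matching a Poisson process to its translate}
Let $\omega$ be a Poisson process of unit intensity in $\R^k$, $k\ge2$, and let $\omega^0=\omega\cup\{0\}$ be its Palm version. A \emph{kernel} is a measurable, translation-equivariant rule assigning to a configuration a stochastic matrix $K(a,b)$ indexed by its points. It is \emph{balanced} if almost surely $\sum_aK(a,b)=1$ for all $b$.

Given $\omega^0$, let $Z$ have law $K(0,\cdot)$. The Mecke formula gives, for bounded $\chi$,
\begin{equation}\label{eq:mtp}
\E\,\chi(\omega^0-Z)=\E\Big[\chi(\omega^0)\sum_aK(a,0)\Big].
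\end{equation}
Thus $K$ is balanced if and only if $\omega^0-Z$ has the law of $\omega^0$. We only consider kernels with $\E|Z|^2<\infty$.

\begin{definition}[\bf Effective Hamiltonian]
For $p\in\R^k$,
\begin{equation}\label{eq:primal}
\bar H(p)=\sup_{K\text{ balanced}}\E\Big[p\cdot Z-\frac{|Z|^2}2\Big]=\frac{|p|^2}2-\frac12\inf_{K\text{ balanced}}\E|Z-p|^2 .
\end{equation}
\end{definition}

The last infimum is the cost $\mathsf W^2(\omega+p,\omega)$ of the introduction. In particular, $\bar H(p)=0$ means that undoing the translation is an optimal matching.

\subsection{Duality provides correctors and the yield threshold}
Let $\mathcal C$ be the vector space of \emph{cylinder functions}
\[
\chi(\omega)=F\Big(\sum_{y\in\omega}g_1(y),\dots,\sum_{y\in\omega}g_m(y)\Big),
\]
where $F$ is bounded and continuous and the $g_i$ are continuous with compact support. For a configuration containing the origin, put
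\[
\Gamma_{p,\chi}(\omega)=\max_{y\in\omega}\Big\{p\cdot y-\frac{|y|^2}2+\chi(\omega)-\chi(\omega-y)\Big\}\ge0 .
\]
The shape theorem of Howard and Newman \cite{HN} gives a constant $\mu_k\in(0,\infty)$ such that, almost surely,
\begin{equation}\label{eq:shape}
D_{\omega^0}(0,y)/|y|\to\mu_k\qquad\text{as }|y|\to\infty,\ y\in\omega^0 .
\end{equation}
Their statement concerns the point of $\omega$ nearest to the origin. By the triangle inequality it holds for every starting point in $\omega$, and hence under the Palm law.

\begin{theorem}[\bf Duality and yield threshold]\label{thm:H}
The function $\bar H$ is convex and radial, and it has the following properties.
\begin{enumerate}
\item {\bf Growth:} $\frac12(|p|^2-|p|-k-1)_+\le\bar H(p)\le\frac12|p|^2$.
\item {\bf Duality:} $\bar H(p)=\inf_{\chi\in\mathcal C}\E\,\Gamma_{p,\chi}(\omega^0)$.
\item {\bf Yield threshold:} $\bar H(p)=0$ if and only if $|p|\le\mu_k/2$.
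\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:H}.

\section{The viscoplastic Fokker--Planck limit}\label{sec:limit}

We now run the descent on data, under the following assumptions.

\medskip\noindent
{\bf Assumption A-M}: $\M\subset\R^d$ is a smooth, compact, connected submanifold without boundary, of dimension $k\ge2$. The target is $Q=q\,\mathrm{vol}_\M$ with $q$ smooth and positive. The data set $\X_N$ consists of $N$ independent samples from $Q$, with empirical measure $Q_N$.

\medskip\noindent
{\bf Assumption A-S}: With $h=N^{-1/k}$, the parameter $\varepsilon=2\tau$ depends on $N$ in such a way that $\tau/h\to\theta\in(0,\infty)$.

\medskip
For $x\in\M$ and $p\in T_x\M$ define
\begin{equation}\label{eq:Hxp}
H(x,p)=\Theta(x)^{-2}\bar H\big(\Theta(x)p\big),\qquad\Theta(x)=\theta\,q(x)^{1/k}.
\end{equation}
By Theorem~\ref{thm:H}, $H$ tends to $\frac12|p|^2$ as $\theta\to\infty$ and to $0$ as $\theta\to0$. The \emph{Fermat distance} is $d_q(x,y)=\inf_\gamma\int_\gamma q^{-1/k}$, the infimum being over curves in $\M$ from $x$ to $y$. The probability densities with $H(x,\nabla\log\rho)\equiv0$ form the set
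\[
\mathcal Y_\theta=\Big\{e^u:\ \int e^u\,dQ=1,\quad|u(x)-u(y)|\le\frac{\mu_k}{2\theta}\,d_q(x,y)\ \text{ for all }x,y\in\M\Big\}.
\]

\subsection{The limit equation generates a contraction semigroup}
Equation \eqref{eq:PDE} is degenerate on an open set of gradients. We solve it in the sense of nonlinear semigroups. Let $\mathcal B$ be the set of measurable functions on $\M$ lying between two positive constants.

\begin{theorem}[\bf The limit flow]\label{thm:flow}
Under {\bf A-M}, the following holds for every $\theta\in(0,\infty)$.
\begin{itemize}
\item[$(a)$] For $f\in\mathcal B$ and $\lambda>0$ there is a unique $\rho=G_\lambda f\in\mathcal B\cap H^1(\M)$ such that, for some square-integrable $\xi\in\partial_pH(x,\nabla\log\rho)$,
\begin{equation}\label{eq:resolvent}
\int\big[(\rho-f)\varphi+\lambda\rho\,\xi\cdot\nabla\varphi\big]\,dQ=0\qquad\text{for all }\varphi\in H^1(\M).
\end{equation}
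\item[$(b)$] The limit $\Sg_tf=\lim_{\lambda\to0}G_\lambda^{\lceil t/\lambda\rceil}f$ exists in $L^1(Q)$. It extends to a continuous semigroup of mass-preserving contractions on the nonnegative functions in $L^1(Q)$. For $f\in\mathcal B$, the curve $\rho_t=\Sg_tf$ is a weak solution of \eqref{eq:PDE}, with $\nabla\rho$ and $\xi$ square-integrable on $(0,T)\times\M$ for every $T$.
\item[$(c)$] Every element of $\mathcal Y_\theta$ is stationary. For every probability density $f$, $\Sg_tf$ converges in $L^1(Q)$ as $t\to\infty$ to an element $\Sg_\infty f$ of $\mathcal Y_\theta$, and
\begin{equation}\label{eq:length}
W_1^{d_q}\big(fQ,(\Sg_\infty f)Q\big)\le\frac{2\theta}{\mu_k}\Ent(f),
\end{equation}
where $W_1^{d_q}$ is the $1$-Wasserstein distance for $d_q$.
\end{itemize}
\end{theorem}

\subsection{Proximal descent on data converges to the limit flow}
To compare densities on $\X_N$ and on $\M$ we use \cite[Theorem 2]{GGHS}. It provides maps $T_N:\M\to\X_N$ pushing $Q$ to $Q_N$ such that, with probability tending to one,
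\begin{equation}\label{eq:TN}
\sup_{z\in\M}|T_N(z)-z|\le h\log N .
\end{equation}
Let $\Pi$ denote the nearest-point projection onto $\M$.

\begin{theorem}[\bf Viscoplastic limit]\label{thm:main}
Assume {\bf A-M} and {\bf A-S}. Let $P_0\in\mathcal P_2(\R^d)$ be absolutely continuous with respect to Lebesgue measure or with respect to $Q$. Then $\Pi_\#P_0=fQ$ for a probability density $f$. Let $P_{n+1}=\prox(P_n)$ be full-step descent on $\mathfrak D_\varepsilon(\cdot\|Q_N)$. As $N\to\infty$,
\begin{equation}\label{eq:main}
\sup_{n\ge1}\ \Big\|\frac{dP_n}{dQ_N}\circ T_N-\Sg_{n\tau}f\Big\|_{L^1(Q)}\longrightarrow0\qquad\text{in probability.}
\end{equation}
In particular $\sup_{n\ge1}W_2\big(P_n,(\Sg_{n\tau}f)Q\big)\to0$ in probability.
\end{theorem}

Because the convergence is uniform in $n$, it also describes an algorithm that is trained to completion.

\begin{corollary}[\bf The output of the algorithm]\label{cor:output}
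In Theorem~\ref{thm:main}, the output $\lim_nP_n$ converges in $W_2$, in probability, to $(\Sg_\infty f)Q$. Moreover, the set $\mathcal E_\varepsilon(Q_N)$ of possible outputs, which is the same for every $\eta\in(0,1]$, converges in probability to $\{\rho Q:\rho\in\mathcal Y_\theta\}$ in the Hausdorff distance induced by $W_2$.
\end{corollary}

The proofs are in Appendices~\ref{app:gamma} and~\ref{app:main}. Here we explain the mechanism. For $v:\X_N\to\R$ define
\begin{equation}\label{eq:E}
E_v(x)=\frac{v(x)-\widehat v(x)}\tau=\frac1\tau\max_{y\in\X_N}\Big\{v(x)-v(y)-\frac{|x-y|^2}{2\tau}\Big\}\ge0 .
\end{equation}
Suppose that $\prox(\rho Q_N)=e^uQ_N$, with optimal plan $\pi$. For every $v$,
\[
\int E_v\,\rho\,dQ_N\ge\int v\,\frac{\rho-e^u}\tau\,dQ_N-\int\frac{|x-y|^2}{2\tau^2}\,d\pi,
\]
and by \eqref{eq:opt} equality holds for $v=u$. Hence
\begin{equation}\label{eq:dualmin}
u\quad\text{minimizes}\quad v\mapsto\int E_v\,\rho\,dQ_N-\int v\,\frac{\rho-e^u}\tau\,dQ_N .
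\end{equation}
So the discriminator solves a convex problem in which $E_v$ plays the role of $\frac12|\nabla v|^2$. We show that $E_v$ homogenizes to $H(x,\nabla v)$. Balanced kernels give the lower bound and correctors give the upper bound, and the two bounds agree by Theorem~\ref{thm:H}(2). Formally $(\rho-e^u)/\tau\approx-\partial_t\rho$, so the Euler--Lagrange equation of the limit problem is \eqref{eq:PDE}. The proof makes this last step rigorous through resolvents.

\begin{remark}[Size of the bias]
Among the limiting outputs, the largest value of $\log\rho(x)-\log\rho(y)$ is exactly $\mu_kd_q(x,y)/(2\theta)$. It is large when $x$ and $y$ lie in modes separated by a region of sparse data. Each biased equilibrium is stable, since $\Sg_t$ is a contraction. Furthermore, by \eqref{eq:length}, any initial density $f\ne1$ of finite entropy fails to reach the target once $2\theta\Ent(f)<\mu_kW_1^{d_q}(fQ,Q)$.
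\end{remark}

\begin{remark}[Scope of the result]
For $\eta<1$ we identify the set of outputs, but not the trajectory leading to them. We do not obtain a rate in \eqref{eq:main}. We also do not know whether $\bar H$ is differentiable, which is why \eqref{eq:PDE} is written with a subdifferential.
\end{remark}

\appendix

\section{Proof of the convergence theorem in Section \ref{sec:descent}}\label{app:global}

Write $R_n=\prox(P_n)=e^{u_n}Q$.

\medskip\noindent{\bf Fixed points.}
Using $R_n$ as a competitor for $P_{n+1}$ gives
\begin{equation}\label{eq:decrease}
\mathfrak D_\varepsilon(P_{n+1}\|Q)\le\mathfrak D_\varepsilon(P_n\|Q)-\eta(2-\eta)W_2^2(P_n,R_n).
\end{equation}
So $P$ is fixed if and only if $P=\prox(P)$. Apply \eqref{eq:opt} and its converse to the diagonal plan. The condition becomes $P=e^uQ$ with $u(x)-u(y)\le|x-y|^2/\varepsilon$ on $\Sigma$, which is equivalent to $P\in\mathcal E_\varepsilon(Q)$.

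\medskip\noindent{\bf Cluster points.}
By \eqref{eq:decrease}, $W_2(P_n,R_n)\to0$. Since $\Sigma$ is compact, $(P_n)$ is relatively compact for $W_2$. Let $\bar P$ be a cluster point. The KL divergence is lower semicontinuous and $\mathfrak D_\varepsilon(\cdot\|Q)^{1/2}$ is $1$-Lipschitz for $W_2$. Passing to the limit in $\varepsilon\KL(R_n\|Q)\le\mathfrak D_\varepsilon(P_n\|Q)$ thus gives $\varepsilon\KL(\bar P\|Q)\le\mathfrak D_\varepsilon(\bar P\|Q)$. Hence $\bar P=\prox(\bar P)$.

\medskip\noindent{\bf Uniqueness of the cluster point.}
Glue consecutive couplings so that $X_{n+1}=(1-\eta)X_n+\eta Y_n$. The function $\Delta(x)=|x-Y_{n+1}|^2-|x-Y_n|^2$ is affine, so
\[
\Delta(X_{n+1})=(1-\eta)\Delta(X_n)+\eta|Y_n-Y_{n+1}|^2 .
\]
By \eqref{eq:opt},
\[
\Delta(X_n)\ge\varepsilon[u_n(Y_n)-u_n(Y_{n+1})],\qquad
\Delta(X_{n+1})\le\varepsilon[u_{n+1}(Y_n)-u_{n+1}(Y_{n+1})].
\]
Taking expectations, we find
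\[
\frac\eta\varepsilon\,\E|Y_n-Y_{n+1}|^2\le\int\big[\eta\,u_{n+1}+(1-\eta)(u_{n+1}-u_n)\big]\,d(R_n-R_{n+1}).
\]
The term containing $u_{n+1}-u_n$ is nonpositive, and $\int u_{n+1}\,dR_n\le\KL(R_n\|Q)$. Therefore
\[
\E|Y_n-Y_{n+1}|^2\le\varepsilon\big[\KL(R_n\|Q)-\KL(R_{n+1}\|Q)\big],
\]
which is summable in $n$. It follows that $\int\psi\,dR_n$ converges whenever $|\psi(x)-\psi(y)|\le C|x-y|^2$ on $\Sigma$. If $e^uQ$ and $e^{u'}Q$ are cluster points, then $\psi=u-u'$ is such a function. Thus $\int(u-u')(e^u-e^{u'})\,dQ=0$, and $u=u'$.

Finally, if $D_\Sigma\equiv0$ then $\mathcal E_\varepsilon(Q)=\{Q\}$. Otherwise $u=D_\Sigma(\cdot,x_0)/\varepsilon+\text{const}$ gives a second equilibrium. \qed

\section{Proof of the duality and threshold theorem in Section \ref{sec:H}}\label{app:H}

Convexity, invariance under $O(k)$ and the upper bound are immediate from \eqref{eq:primal}. The identity kernel gives $\bar H\ge0$. We take $p=|p|e_1$ throughout.

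\medskip\noindent{\bf Growth.}
Partition $\R^k$ into tubes $\R\times I$, where $I$ runs over the unit cubes of a uniformly shifted grid in $\R^{k-1}$. Let $\sigma$ send each point of the configuration to the next point of its tube in the direction $e_1$. This is a bijection, so averaging $\sigma^m$ over the shift gives a balanced kernel with $Z=\sigma^m(0)$.

The first coordinate of $Z$ is a sum of $m$ independent standard exponential variables. The other coordinates are centered and bounded by $1$. Hence $\E Z=me_1$ and $\E|Z-me_1|^2\le m+k-1$. For $m=\lceil|p|\rceil$ we get $\E|Z-p|^2\le|p|+k+1$, which proves (1).

\medskip\noindent{\bf Duality.}
For an arbitrary kernel $K$ and $\chi\in\mathcal C$, let
\[
\Phi(K,\chi)=\E\big[p\cdot Z-\tfrac12|Z|^2+\chi(\omega^0)-\chi(\omega^0-Z)\big].
\]
This is affine in each variable, and $\sup_K\Phi(K,\chi)=\E\,\Gamma_{p,\chi}(\omega^0)$. Cylinder functions determine the law of a point process, because they include the Laplace functionals. By \eqref{eq:mtp}, $\inf_\chi\Phi(K,\chi)=-\infty$ unless $K$ is balanced. Thus $\sup_K\inf_\chi\Phi=\bar H(p)$.

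The lopsided minimax theorem \cite[Chapter 6]{AE} allows us to exchange $\sup$ and $\inf$ for a concave--convex function whose upper level sets in the concave variable are compact. To check this condition, regard $K(0,y)$ as a function of $(\omega^0,y)$ in $L^1(\mathsf C)$, where $\mathsf C=\E\sum_{y\in\omega^0}\delta_{(\omega^0,y)}$.

The integrand of $\Phi$ is bounded above, so an upper level set is convex and norm closed by Fatou's lemma. Its elements satisfy $0\le K\le1$ and $\int K|y|^2\,d\mathsf C\le C$. Since $\mathsf C(|y|\le r)<\infty$ for all $r$, the set is weakly compact by the Dunford--Pettis theorem. This proves (2).

\medskip\noindent{\bf Below the threshold.}
Let $K$ be balanced, and let $(Z_n)$ be the Markov chain on $\omega^0$ with matrix $K$ and $Z_0=0$. Its increments are stationary. By Birkhoff's theorem,
\[
\frac{Z_n}n\to\bar v,\qquad\frac1n\sum_{i<n}|Z_{i+1}-Z_i|^2\to\bar s
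\]
almost surely, with $\E\bar v=\E Z$ and $\E\bar s=\E|Z|^2$. The sum dominates $D_{\omega^0}(0,Z_n)$, so \eqref{eq:shape} gives $\bar s\ge\mu_k|\bar v|$. Hence $\E|Z|^2\ge\mu_k|\E Z|$, and $\bar H(p)=0$ for $|p|\le\mu_k/2$.

\medskip\noindent{\bf Above the threshold.}
Suppose that $\bar H(p)=0$. By (2), choose $\chi_j\in\mathcal C$ such that $\Gamma_j=\Gamma_{p,\chi_j}$ satisfies $\E\Gamma_j(\omega^0)\le2^{-j}$. Then $\Gamma_j(\omega^0)\to0$ almost surely. By the Mecke formula, almost surely $\Gamma_j(\omega^0-x)\to0$ for all $x\in\omega^0$.

The functions $U_j(x)=p\cdot x-\chi_j(\omega^0-x)$ satisfy
\[
U_j(y)-U_j(x)\le\tfrac12|y-x|^2+\Gamma_j(\omega^0-x)\qquad\text{for }x,y\in\omega^0 .
\]
Summing along chains gives $\limsup_j[U_j(y)-U_j(0)]\le\frac12D_{\omega^0}(0,y)$.

Now take $Z=\sigma^m(0)$. The variable $U_j(Z)-U_j(0)$ has mean $m|p|$ and is at most $\frac12|Z|^2+\sum_i\Gamma_i(\omega^0)$, which is integrable. The reverse Fatou lemma yields
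\[
2|p|\le\E\big[D_{\omega^0}(0,\sigma^m(0))/m\big].
\]
As $m\to\infty$ the integrand tends to $\mu_k$ almost surely, by \eqref{eq:shape}. It is bounded by the average of the first $m$ squared steps of $\sigma$, hence bounded in $L^2$. Therefore $2|p|\le\mu_k$. \qed

\section{Homogenization of the dual energy}\label{app:gamma}

For functions $u_N$ on $\X_N$, we write $u_N\to u$ if $u_N\circ T_N\to u$ in $L^1(Q)$. By \eqref{eq:TN}, this implies $\int|u_N-\psi|\,dQ_N\to\int|u-\psi|\,dQ$ for every continuous $\psi$.

\subsection{Typical samples}
We first collect everything that is needed from the randomness of the data.

\smallskip\noindent{\bf (R1) Matching and chain distance.}
We use \eqref{eq:TN}, together with the convergence in probability
\begin{equation}\label{eq:fermat}
\max_{x,y\in\X_N}\big|h^{-1}D_{\X_N}(x,y)-\mu_kd_q(x,y)\big|\to0 .
\end{equation}
The latter is \cite[Theorem 1]{HDH}, in the uniform form for ambient distances proved in \cite{FBMG}.

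\smallskip\noindent{\bf (R2) Local averages.}
For $x\in\X_N$ let $\omega_x^N=(\X_N-x)/h$. For $x\in\M$ let $\omega_x$ be a Poisson process of intensity $q(x)$ on $T_x\M\subset\R^d$, with the origin added. Let $g(x,\omega)$ be bounded, jointly continuous for the vague topology, and dependent on $\omega$ only inside a fixed ball. Then
\[
g(x,\omega_x^N)\,Q_N(dx)\rightharpoonup\E g(x,\omega_x)\,Q(dx)\qquad\text{in probability;}
\]
compare \cite{PY}. Indeed, test against a continuous function. The means converge by the Poisson limit theorem. Resampling one point changes only the terms within distance $Ch$ of its old or new position, and their number has bounded second moment. The variance is therefore $O(1/N)$ by the Efron--Stein inequality.

\smallskip\noindent{\bf (R3) Poisson subsamples.}
A \emph{$\delta$-chart} is a smooth embedding $\Psi$ of an open ball $B\subset\R^k$ into $\M$ with two properties. First, for some $\ell>0$ all singular values of $D\Psi$ lie in $[(1-\delta)\ell,\ell]$. Second, the pullback of $Q$ has Lebesgue density in $[1+\delta,1+2\delta]$. On such a chart $\ell=(1+O(\delta))q^{-1/k}$. Dilated graph coordinates over tangent planes show that finitely many $\delta$-charts cover $\M$.

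With probability tending to one, $\X_N$ contains a Poisson process of intensity $NQ/(1+\delta)$. By thinning, we can couple $\X_N$ with a unit Poisson process $\omega$ on $\R^k$ so that
\[
\Psi(h\omega\cap B)\subset\X_N\qquad\text{with probability tending to one.}
\]
For a balanced kernel with $v=\E Z$ and $s=\E|Z|^2$, put
\begin{gather*}
s^+(a)=\sum_bK(a,b)|b-a|^2,\qquad s^-(b)=\sum_aK(a,b)|b-a|^2,\\
\mathsf m(b)=\sum_aK(a,b)(b-a).
\end{gather*}
Their Palm means are $s$, $s$ and $v$ by the Mecke formula, and $|\mathsf m|^2\le s^-$. By the spatial ergodic theorem, the measures $h^k\sum_as^\pm(a)\delta_{ha}$ and $h^k\sum_a\mathsf m(a)\delta_{ha}$ converge vaguely, in probability, to $s$ and $v$ times Lebesgue measure.

\smallskip\noindent{\bf (R4) Holes.}
Let $\varpi(z)=1+\dist(z,\X_N)/h$ and $V_N=\int\varpi^{2k+2}\,dQ$. Since $\mathbb P(\dist(z,\X_N)>rh)\le e^{-cr^k}$, we have $\E V_N\le C$.

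\smallskip
We use countably many functions $g$, specified in the proof of the upper bound below. We use a finite cover by $\delta$-charts for each $\delta=1/j$, and countably many kernels whose pairs $(v,s)$ are dense among those of all balanced kernels. All of these are chosen independently of the data.

Call a deterministic sequence of samples, indexed by infinitely many $N$, \emph{typical} if the corresponding statements in (R1)--(R3) hold along it and $V_N$ is bounded. Every subsequence of the integers has a further subsequence along which (R1)--(R3) hold almost surely. Along it, for each integer $L$, the indices with $V_N\le L$ are finite in number or give a typical sequence. Since $\mathbb P(V_N>L)\le C/L$, typical sequences exist, and any quantity that tends to zero along all of them tends to zero in probability. \emph{From now on we work along a typical sequence.}

\subsection{Convergence of the energies}

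\begin{proposition}\label{prop:gamma}
Along a typical sequence the following holds.
\begin{itemize}
\item[$(a)$] If $\|u_N\|_\infty+\int E_{u_N}\,dQ_N\le C$, then a subsequence of $(u_N)$ converges to some $u\in H^1\cap L^\infty$, and along it
\[
\liminf_N\int E_{u_N}\,e^{u_N}\,dQ_N\ge\int H(x,\nabla u)\,e^u\,dQ .
\]
\item[$(b)$] Let $\varphi$ belong to a fixed countable subset of $C^\infty(\M)$ that is dense in $H^1$, and let $\delta>0$ be rational. There are functions $\varphi_N$ with $\max_{\X_N}|\varphi_N-\varphi|\to0$ such that
\[
\limsup_N\int E_{\varphi_N}\,\rho_N\,dQ_N\le\int\big(H(x,\nabla\varphi)+\delta\big)\rho\,dQ
\]
whenever $0\le\rho_N\to\rho$.
\end{itemize}
\end{proposition}

\begin{proof}
{\bf Compactness.}
For $z\in\M$ let
\[
\tilde u_N(z)=\min_{y\in\X_N}\{u_N(y)+|z-y|^2/\tau\}.
\]
Let $y$ attain the minimum, let $x\in\X_N$ be arbitrary, and set $t=|z-y|$ and $r=|z-x|$. Minimality and \eqref{eq:E} give
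\[
\frac{t^2-r^2}\tau\le u_N(x)-u_N(y)\le\tau E_{u_N}(x)+\frac{(t+r)^2}{2\tau}.
\]
Using $(t+r)^2\le2t^2+2r^2$ and $(t+r)^2\le\frac32t^2+3r^2$, we deduce
\begin{equation}\label{eq:ext}
|\tilde u_N(z)-u_N(x)|\le\tau E_{u_N}(x)+\frac{r^2}\tau,\qquad t^2\le4\tau^2E_{u_N}(x)+10r^2 .
\end{equation}
The first bound, with $x=T_N(z)$, shows that $\|\tilde u_N-u_N\circ T_N\|_{L^1(Q)}\le Ch\log^2N$.

In the second bound take for $x$ the sample nearest to $z$. Since $|\nabla\tilde u_N|\le2t/\tau$ almost everywhere,
\[
\int\frac{|\nabla\tilde u_N|^2}{\varpi^{k+1}}\,dQ\le C+C\sum_{x\in\X_N}E_{u_N}(x)\int\Big(1+\frac{|z-x|}h\Big)^{-k-1}dQ(z)\le C,
\]
because each of the last integrals is $O(h^k)=O(1/N)$. H\"older's inequality gives $\int|\nabla\tilde u_N|^{4/3}\,dQ\le CV_N^{1/3}$. By Rellich's theorem, a subsequence of $(u_N)$ converges to some $u\in W^{1,4/3}\cap L^\infty$.

\medskip\noindent{\bf Lower bound without the weight.}
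We show that
\begin{equation}\label{eq:liminf}
\liminf_N\int E_{u_N}\,dQ_N\ge\int H(x,\nabla u)\,dQ .
\end{equation}
Pass to a subsequence that attains the $\liminf$ and along which $E_{u_N}Q_N\rightharpoonup\nu$. Fix a $\delta$-chart, one of the chosen kernels, and $0\le w\in C_c^\infty(B)$. For $a\in\omega$ put $U_N(a)=u_N(\Psi(ha))$ if $ha\in B$, and $U_N(a)=0$ otherwise.

Discard the samples outside $\Psi(h\omega\cap B)$, and bound the maximum in \eqref{eq:E} from below by an average against $K$. As $\Psi$ is $\ell$-Lipschitz,
\begin{multline}\label{eq:test}
\int(w\circ\Psi^{-1})\,E_{u_N}\,dQ_N\\
\ge\frac{h^k}\tau\sum_{a,b\in\omega}w(ha)K(a,b)\Big[U_N(a)-U_N(b)-\frac{\ell^2h^2|a-b|^2}{2\tau}\Big]-Ch .
\end{multline}
The error $Ch$ accounts for the pairs with $hb\notin B$. If $w(ha)\neq0$, such a pair has $h|a-b|\ge c$, so its bracket is at most $Ch^2|a-b|^2$. These pairs contribute at most $Ch^{k+1}\sum_aw(ha)s^+(a)=O(h)$.

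Because $K$ is doubly stochastic, summation by parts and Taylor's formula give
\begin{align*}
\sum_{a,b}w(ha)K(a,b)[U_N(a)-U_N(b)]
&=\sum_bU_N(b)\sum_aK(a,b)[w(hb)-w(ha)]\\
&=\sum_bU_N(b)\big[h\nabla w(hb)\cdot\mathsf m(b)+O(h^2s^-(b))\big].
\end{align*}
The remainder again contributes $O(h)$ to \eqref{eq:test}. With $U=u\circ\Psi$, we claim that
\[
h^k\sum_bU_N(b)\,\nabla w(hb)\cdot\mathsf m(b)\to\int_BU\,v\cdot\nabla w .
\]
By (R3) this is true when $u_N$ and $u$ are replaced by a continuous function $\psi$. By the Cauchy--Schwarz inequality and $|\mathsf m|^2\le s^-$, the replacement changes the sum by at most $C\|u_N-\psi\|_{L^2(Q_N)}$. This tends to $C\|u-\psi\|_{L^2(Q)}$, which can be made arbitrarily small, and the claim follows.

Letting $N\to\infty$ in \eqref{eq:test} and integrating by parts, we obtain
\[
\int w\circ\Psi^{-1}\,d\nu\ge\int_Bw\Big[-\frac{v\cdot\nabla U}\theta-\frac{\ell^2s}{2\theta^2}\Big].
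\]
Let $\nu_{\rm ac}$ be the density with respect to $Q$ of the absolutely continuous part of $\nu$. Since $w$ is arbitrary, we may take the supremum over the chosen kernels pointwise. Almost everywhere on the chart, this gives
\[
(1+2\delta)\,\nu_{\rm ac}\ge\frac{\ell^2}{\theta^2}\bar H\Big(\frac{\theta\nabla U}{\ell^2}\Big)\ge\frac{\ell^2}{\theta^2}\bar H\Big((1-\delta)\frac{\theta\nabla u}\ell\Big),
\]
as $\bar H$ is radially nondecreasing. Letting $\delta\to0$ yields $\nu_{\rm ac}\ge H(x,\nabla u)$ and proves \eqref{eq:liminf}. By Theorem~\ref{thm:H}(1), it follows that $u\in H^1$.

\medskip\noindent{\bf Inserting the weight.}
For $j\in\mathbb Z$ let $\kappa_j$ be the truncation of real numbers to $[j\delta,(j+1)\delta]$. It is nondecreasing and $1$-Lipschitz, so $\widehat{\kappa_j(u_N)}\ge\kappa_j(\widehat u_N)$. Hence, on $\X_N$,
\[
\tau E_{\kappa_j(u_N)}\le\kappa_j(u_N)-\kappa_j(\widehat u_N).
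\]
The right-hand sides sum over $j$ to $\tau E_{u_N}$, and the $j$th one vanishes where $u_N\le j\delta$. Therefore
\[
e^{u_N}E_{u_N}\ge\sum_je^{j\delta}E_{\kappa_j(u_N)} .
\]
Only a bounded number of terms are nonzero. Apply \eqref{eq:liminf} to each of them and use $H(x,0)=0$. This bounds the $\liminf$ in $(a)$ from below by $e^{-\delta}\int H(x,\nabla u)e^u\,dQ$. Let $\delta\to0$.

\medskip\noindent{\bf Upper bound.}
For a cylinder function $\chi$ on configurations in $\R^d$, put
\[
g_\chi(x,\omega)=\frac1\theta\max_{z\in\omega}\Big\{-\nabla\varphi(x)\cdot z-\frac{|z|^2}{2\theta}+\chi(\omega)-\chi(\omega-z)\Big\}.
\]
The bracket is continuous, vanishes at $z=0$, and is negative outside a fixed ball. So $g_\chi$ is admissible in (R2), and $x\mapsto\E g_\chi(x,\omega_x)$ is continuous. Rescaling $\omega_x$ to unit intensity and applying Theorem~\ref{thm:H}(2) gives
\[
\inf_\chi\E g_\chi(x,\omega_x)=H(x,\nabla\varphi(x)).
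\]
By compactness there are a finite smooth partition of unity $(\zeta_i)$ and cylinder functions $\chi_i$ such that $\E g_{\chi_i}(x,\omega_x)\le H(x,\nabla\varphi)+\delta$ on the support of $\zeta_i$. The $g_{\chi_i}$ are the functions used in (R2). Define
\[
\varphi_N(x)=\varphi(x)+h\sum_i\zeta_i(x)\chi_i(\omega_x^N).
\]
Since $|\varphi_N(x)-\varphi_N(y)|\le C|x-y|+Ch$, only points $y=x+hz$ with $|z|\le C$ matter in $E_{\varphi_N}(x)$. For these points,
\[
\frac{\varphi_N(x)-\varphi_N(y)}h=\sum_i\zeta_i(x)\big[-\nabla\varphi(x)\cdot z+\chi_i(\omega_x^N)-\chi_i(\omega_x^N-z)\big]+O(h).
\]
Thus $E_{\varphi_N}(x)\le\sum_i\zeta_i(x)g_{\chi_i}(x,\omega_x^N)+o(1)$, uniformly in $x$. If $\rho_N$ is replaced by a continuous nonnegative function, $(b)$ follows from (R2). The general case follows by $L^1$ approximation, because the $g_{\chi_i}$ are bounded.
\end{proof}

\section{Proofs of the limit theorems in Section \ref{sec:limit}}\label{app:main}

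In this appendix the target in $\prox$ is $Q_N$. We extend $\prox$ to finite positive measures by homogeneity, which preserves \eqref{eq:opt}.

\subsection{The discrete semigroup}
We begin with the contraction principle of \cite{JKT}, which has a short proof in our setting.

\begin{lemma}\label{lem:contraction}
The mass of $(\prox(P)-\prox(P'))_+$ is at most that of $(P-P')_+$.
\end{lemma}

\begin{proof}
Write $R=\prox(P)=e^uQ_N$ and $R'=\prox(P')=e^{u'}Q_N$, with optimal plans $\pi$ and $\pi'$. Let $F=\{u>u'\}$ and $\widehat F=\{\widehat u>\widehat{u'}\}$. By \eqref{eq:opt}, for $\pi$-almost every pair, $y\in F$ implies $x\in\widehat F$. For $\pi'$-almost every pair, $x\in\widehat F$ implies $y\in F$. Hence $R(F)-R'(F)\le P(\widehat F)-P'(\widehat F)$.
\end{proof}

Define $J$ by $\prox(\rho Q_N)=(J\rho)Q_N$, and let $A=(I-J)/\tau$. The map $J$ fixes constants, preserves order, and is a contraction in $L^1(Q_N)$. For $\lambda>0$ let $\beta=\tau/(\tau+\lambda)$. The equation $\rho+\lambda A\rho=f$ reads
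\begin{equation}\label{eq:fixed}
\rho=\beta f+(1-\beta)J\rho .
\end{equation}
For positive $f$, Banach's fixed point theorem gives a unique solution $\rho=G_{N,\lambda}f$, which lies between $\min f$ and $\max f$. By \eqref{eq:fixed}, $G_{N,\lambda}$ is also a contraction. The next estimate is of the type introduced in \cite{CL,Ko}.

\begin{lemma}\label{lem:kobayashi}
For positive $g$ and integers $n,m\ge0$, with norms in $L^1(Q_N)$,
\[
\|J^ng-G_{N,\lambda}^mg\|\le\|Ag\|\,\big[(n\tau-m\lambda)^2+n\tau^2+m\lambda^2\big]^{1/2}.
\]
\end{lemma}

\begin{proof}
Call the left side $a_{n,m}$ and the bracket $b_{n,m}$. From \eqref{eq:fixed},
\[
a_{n,m}\le\beta a_{n,m-1}+(1-\beta)a_{n-1,m}\qquad(n,m\ge1),
\]
and $a_{0,1}\le(1-\beta)(a_{0,1}+\tau\|Ag\|)$. The latter gives $a_{0,m}\le m\lambda\|Ag\|$, and clearly $a_{n,0}\le n\tau\|Ag\|$. Since $\beta\lambda=(1-\beta)\tau$, we have $b_{n,m}=\beta b_{n,m-1}+(1-\beta)b_{n-1,m}$. Induction and concavity of the square root finish the proof.
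\end{proof}

\subsection{Convergence of the resolvents}

\begin{proposition}\label{prop:resolvent}
Theorem~\ref{thm:flow}$(a)$ holds, and $G_\lambda$ is an $L^1$ contraction that preserves mass and constant upper and lower bounds. If $f_N\to f$ and $C^{-1}\le f_N\le C$, then $G_{N,\lambda}f_N\to G_\lambda f$.
\end{proposition}

\begin{proof}
Let $\rho=e^u$ and $\rho'=e^{u'}$ solve \eqref{eq:resolvent} with data $f$ and $f'$. Test the difference of the equations with $\min\{(u-u')_+/\delta,1\}$. On the set $\{0<u-u'<\delta\}$, monotonicity of $\partial_pH$ gives
\[
(\rho\xi-\rho'\xi')\cdot\nabla(u-u')\ge(\rho-\rho')\,\xi'\cdot\nabla(u-u')\ge-C\delta\,|\xi'|\,|\nabla(u-u')| .
\]
The measure of this set tends to zero with $\delta$. Hence $\int(\rho-\rho')_+\,dQ\le\int(f-f')_+\,dQ$, which proves uniqueness and contraction. Testing with $\varphi=1$ gives conservation of mass.

Now let $\rho_N=G_{N,\lambda}f_N$, $u_N=\log J\rho_N$ and $g_N=A\rho_N=(f_N-\rho_N)/\lambda$. These functions are uniformly bounded. By \eqref{eq:dualmin}, for every $v$,
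\begin{equation}\label{eq:compare}
\int\big[E_{u_N}\rho_N-u_Ng_N\big]\,dQ_N\le\int\big[E_v\,\rho_N-v\,g_N\big]\,dQ_N .
\end{equation}
The choice $v=0$ bounds $\int E_{u_N}\,dQ_N$. By Proposition~\ref{prop:gamma}$(a)$, $u_N\to u\in H^1\cap L^\infty$ along a subsequence. Since $\rho_N-e^{u_N}=\tau g_N$, we also have $\rho_N\to\rho=e^u$ and $g_N\to g=(f-\rho)/\lambda$.

Take $v=\varphi_N$ from Proposition~\ref{prop:gamma}$(b)$ in \eqref{eq:compare}, and use $\rho_N\ge(1-\beta)e^{u_N}$ on the left. Letting $N\to\infty$ and then $\delta\to0$, we find
\[
\int\big[H(x,\nabla u)\rho-ug\big]\,dQ\le\int\big[H(x,\nabla\varphi)\rho-\varphi g\big]\,dQ .
\]
The functional $z\mapsto\int H(x,z)\rho\,dQ$ is convex and continuous on square-integrable vector fields. So the inequality extends to all $\varphi\in H^1$, and the chain rule for subdifferentials gives a square-integrable $\xi\in\partial_pH(x,\nabla u)$ satisfying \eqref{eq:resolvent}. By uniqueness, the whole sequence converges.

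This also proves existence for every $f\in\mathcal B$: take for $f_N(x)$ the $Q$-average of $f$ over $T_N^{-1}(x)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:flow}(b) and (c)}

\noindent{\bf The semigroup.}
The functions $G_\lambda f$, with $f\in\mathcal B$ and $\lambda>0$, are dense among the nonnegative functions in $L^1(Q)$. Indeed, for smooth positive $f$, testing \eqref{eq:resolvent} with $\log\rho-\log f$ and using convexity of $H$ gives
\[
\int(\rho-f)(\log\rho-\log f)\,dQ\le\lambda\int\rho\,H(x,\nabla\log f)\,dQ\le C\lambda .
\]

Fix such a function $g=G_{\lambda_0}f$, and let $g_N=G_{N,\lambda_0}f_N\to g$ as in Proposition~\ref{prop:resolvent}. Then $\|Ag_N\|\le L$ for a constant $L$. If $n\tau\to t$, Lemma~\ref{lem:kobayashi} and Proposition~\ref{prop:resolvent} give
\[
\limsup_N\big\|(J^ng_N)\circ T_N-G_\lambda^{\lceil t/\lambda\rceil}g\big\|_{L^1(Q)}\le L\,(t\lambda+2\lambda^2)^{1/2}.
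\]
Hence $G_\lambda^{\lceil t/\lambda\rceil}g$ is Cauchy as $\lambda\to0$, locally uniformly in $t$, and $J^ng_N$ converges to its limit $\Sg_tg$. The curve $t\mapsto\Sg_tg$ is $L$-Lipschitz, because $\|J^{n+1}g_N-J^ng_N\|\le L\tau$.

All the maps involved are contractions. By density, $\Sg_t$ extends to every nonnegative $f\in L^1(Q)$, with continuous trajectories, and the formula in $(b)$ holds on $\mathcal B$. For the same reason,
\begin{equation}\label{eq:finite}
0\le f_N\to f\quad\text{and}\quad n\tau\to t\qquad\Longrightarrow\qquad J^nf_N\to\Sg_tf .
\end{equation}
The semigroup property follows from $J^{n+n'}=J^nJ^{n'}$.

\medskip\noindent{\bf The equation.}
Let $f\in\mathcal B$ and $\rho^\lambda_t=G_\lambda^{\lceil t/\lambda\rceil}f$, with the associated fields $\xi^\lambda$ and $u^\lambda=\log\rho^\lambda$. Let $H^*\ge\frac12|\xi|^2$ be the Legendre transform of $H$ in $p$. Test each step with $u^\lambda$, and use convexity of $\Ent$ together with $\xi^\lambda\cdot\nabla u^\lambda=H+H^*$. This gives
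\begin{equation}\label{eq:EDI}
\int_0^T\!\!\int\rho^\lambda\big[H(x,\nabla u^\lambda)+H^*(x,\xi^\lambda)\big]\,dQ\,dt\le\Ent(f)-\Ent(\rho_T^\lambda).
\end{equation}
So $\nabla u^\lambda$ and $\xi^\lambda$ are bounded in $L^2$. The densities $\rho^\lambda$ converge to $\rho=e^u=\Sg_tf$ in $L^1$ and stay between two positive constants. Any weak limit $\xi$ of $\xi^\lambda$ therefore satisfies $\partial_t\rho=q^{-1}\mathrm{div}(q\rho\xi)$. By lower semicontinuity, \eqref{eq:EDI} holds for $(\rho,u,\xi)$.

Since $\rho\in L^2(0,T;H^1)$ and $\partial_t\rho\in L^2(0,T;H^{-1})$, the chain rule gives
\[
\Ent(f)-\Ent(\rho_T)=\int_0^T\!\!\int\rho\,\xi\cdot\nabla u\,dQ\,dt .
\]
Thus equality holds almost everywhere in Fenchel's inequality, which means that $\xi\in\partial_pH(x,\nabla u)$. This proves $(b)$.

\medskip\noindent{\bf Long-time behavior.}
If $f\in\mathcal Y_\theta$, then $\rho=f$ and $\xi=0$ solve \eqref{eq:resolvent}, by Theorem~\ref{thm:H}(3). So $f$ is stationary.

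Let $f\in\mathcal B$ be a probability density. By \eqref{eq:EDI}, there are times $t_j\to\infty$ with $\int H(x,\nabla u_{t_j})\,dQ\to0$. The functions $u_{t_j}$ are bounded in $H^1$, so a subsequence of $\rho_{t_j}$ converges in $L^1$. Its limit lies in $\mathcal Y_\theta$, by lower semicontinuity and Theorem~\ref{thm:H}(3). The distance from $\rho_t$ to this stationary point is nonincreasing, so the whole trajectory converges.

If $\psi$ is $\mu_k/(2\theta)$-Lipschitz for $d_q$, then $H(x,\nabla\psi)=0$, and so $\xi\cdot\nabla\psi\le H^*(x,\xi)$. Therefore
\[
\int\psi\,(f-\rho_T)\,dQ=\int_0^T\!\!\int\rho\,\xi\cdot\nabla\psi\,dQ\,dt\le\Ent(f).
\]
Kantorovich duality gives \eqref{eq:length}. For a general probability density $f$, approximate by normalized truncations, and use the contraction property and the compactness of $\mathcal Y_\theta$. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:output}}

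\noindent{\bf The first step.}
The nearest point $\Pi x$ is unique for Lebesgue-almost every $x$. If $F\subset\M$ is null, then $\Pi^{-1}(F)$ lies in the image of the normal bundle over $F$ under the smooth map $(z,\mathsf n)\mapsto z+\mathsf n$. That image is Lebesgue null. Hence $\Pi_\#P_0=fQ$ in both cases of the theorem.

Write $P_1=f_NQ_N$. We claim that $f_N\to f$. Conditioning $P_0$ on $\{f\circ\Pi\le L\}$ and using Lemma~\ref{lem:contraction}, we may assume that $f$ is bounded. For $z=\Pi x$, the vector $x-z$ is normal to $\M$. So, for every $y\in\M$,
\[
0\le|x-y|^2-\dist(x,\M)^2\le(1+C|x-z|)\,|y-z|^2 .
\]
Use $(T_N\circ\Pi)_\#P_0$ as a competitor in \eqref{eq:D}. By the data processing inequality, its KL divergence from $Q_N$ is at most $\Ent(f)$. If $\pi_N$ is an optimal plan from $P_0$ to $P_1$, then \eqref{eq:TN} gives
\[
\int\frac{|x-y|^2-\dist(x,\M)^2}{2\tau}\,d\pi_N+\Ent(f_N\circ T_N)\le\Ent(f)+Ch\log^2N .
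\]
Both terms on the left are nonnegative. So every weak limit of $\pi_N$ is concentrated on the graph of $\Pi$. Consequently $\bar f_N=f_N\circ T_N$ satisfies $\bar f_NQ\rightharpoonup fQ$ and $\limsup\Ent(\bar f_N)\le\Ent(f)$. Pinsker's inequality and lower semicontinuity of the entropy now give
\[
\tfrac18\|\bar f_N-f\|_{L^1(Q)}^2\le\tfrac12\Ent(\bar f_N)+\tfrac12\Ent(f)-\Ent\Big(\frac{\bar f_N+f}2\Big)\longrightarrow0 .
\]
This proves the claim. Since $P_n=(J^{n-1}f_N)Q_N$, the statement \eqref{eq:finite} and the continuity of $t\mapsto\Sg_tf$ prove \eqref{eq:main} with the supremum restricted to $n\tau\le T$, for every fixed $T$.

\medskip\noindent{\bf Approximation of equilibria.}
Let $\delta_N$ be the maximum over $\X_N\times\X_N$ of $|D_{\X_N}/\varepsilon-\mu_kd_q/(2\theta)|$. By \eqref{eq:fermat}, $\delta_N\to0$. Given $e^u\in\mathcal Y_\theta$, define
\[
u_N(x)=\min_{y\in\X_N}\{u(y)+D_{\X_N}(x,y)/\varepsilon\}.
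\]
Then $u-\delta_N\le u_N\le u$ on $\X_N$. Moreover $u_N$ is $1/\varepsilon$-Lipschitz for $D_{\X_N}$, so $Je^{u_N}=e^{u_N}$.

Conversely, given $e^{u_N}Q_N\in\mathcal E_\varepsilon(Q_N)$, the function
\[
u(z)=\min_{y\in\X_N}\{u_N(y)+\mu_kd_q(z,y)/(2\theta)\}
\]
is $\mu_k/(2\theta)$-Lipschitz for $d_q$ and lies within $\delta_N$ of $u_N$ on $\X_N$. In both directions $\|u_N\circ T_N-u\|_\infty\le\delta_N+Ch\log N$. After normalization, this proves the Hausdorff convergence in Corollary~\ref{cor:output}.

\medskip\noindent{\bf Uniformity in time.}
Let $e^u=\Sg_\infty f$, and let $e^{u_N}\to e^u$ be the fixed points of $J$ just constructed. Given $\delta>0$, choose $T$ with $\|\Sg_Tf-e^u\|_{L^1(Q)}\le\delta$. By \eqref{eq:finite}, at the first index with $n\tau\ge T$ the density $dP_n/dQ_N$ lies within $\delta+o(1)$ of $e^{u_N}$.

By contraction, it stays within this distance at all later indices. Likewise $\Sg_tf$ stays within $\delta$ of $e^u$ for $t\ge T$. So the supremum in \eqref{eq:main} over $n\tau\ge T$ is at most $2\delta+o(1)$. As $\delta$ is arbitrary, \eqref{eq:main} follows.

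The statement for $W_2$ follows from \eqref{eq:TN} and the compactness of $\M$. Letting $n\to\infty$, with Theorem~\ref{thm:global}, gives the first assertion of Corollary~\ref{cor:output}. \qed

\end{document}
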